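# A short proof of low-rank matrix recovery under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the deviation bounds of Yu, Sun and Zhou (*Bernoulli* **30** (2024) 2326–2345) for nuclear norm penalized Huber regression when the noise has only a bounded conditional variance. Clipping the prediction error inside the Huber score produces a lower bound for the excess loss whose Lipschitz coefficient is of the order of the noise level in mean square. For matrix sensing and matrix completion, the analysis then reduces to one exponential moment of one random matrix. It needs no separate gradient bound or restricted strong convexity theorem, and no cone condition, peeling or Talagrand concentration inequality. The same tools handle multitask regression. All three theorems are recovered in full, under weaker sample size requirements.

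*Keywords:* Contraction principle; heavy-tailed data; Huber loss; nuclear norm; trace regression

## 1. Introduction

Matrix sensing, matrix completion and multitask regression all ask for a large matrix to be estimated from noisy linear measurements. The basic model is

$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad i=1,\dots,n,$$

where $\Theta^*\in\mathbb R^{d_1\times d_2}$ is exactly or approximately of low rank. Under Gaussian noise, nuclear norm penalized least squares is well understood [5,15]. For heavy-tailed noise, Fan, Wang and Zhu [10] obtained exponential deviation bounds by truncating the responses, but their rates do not vanish with the noise level.

Yu, Sun and Zhou [20] removed this defect by using the adaptive Huber loss of [17]. Their main result, Theorem 3.3 of [20], concerns matrix sensing with a sub-exponential design. If $\Theta^*$ has rank $r$ and the conditional noise variance is at most $\sigma_0^2$, it gives the optimal Frobenius error $\sigma_0\sqrt{r(d_1+d_2)/n}$ once $n\gtrsim r(d_1+d_2)$. Their Theorems 3.4 and 3.5 treat the other two problems.

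The difficulty is that the Huber parameter $\tau$ must grow with $n$ to remove the bias caused by asymmetric noise. The loss is only $\tau$-Lipschitz, so the direct argument for Lipschitz losses gives an error proportional to $\tau$ instead of $\sigma_0$. The analysis in [20] therefore has three parts: a spectral bound for the gradient at $\Theta^*$, local restricted strong convexity (RSC) on the intersection of a ball and a cone, and a deterministic theorem joining the two.

In this paper we show that the direct argument works after one modification. Let $\psi_\tau$ be the derivative of the Huber loss $\ell_\tau$. By monotonicity,

$$\ell_\tau(\epsilon-u)-\ell_\tau(\epsilon)=\int_0^u\psi_\tau(v-\epsilon)\,dv\ \ge\ \int_0^u\psi_\tau\big(\psi_{\sigma_0}(v)-\epsilon\big)\,dv .$$

The right-hand side is Lipschitz in $u$ with coefficient $\min(\tau,|\epsilon|+\sigma_0)$, whose second moment is at most $4\sigma_0^2$. Up to a small bias, its mean is still quadratic for $|u|\le\sigma_0$. One application of the contraction principle thus controls noise and curvature together. The resulting proof of the main theorem is given in full in Appendix A.1. Apart from elementary inequalities, it quotes only Mirsky's singular value inequality and the standard bounds for a net of the sphere.

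### 1.1. Related work and paper organization

The gradient-plus-RSC scheme of [20] builds on [9,17]. The closest later work is that of Liu and Weng [12] on completion of exactly low-rank matrices. They keep this scheme, remove a trailing term from the bound of [20] by a refined peeling argument, and remove the logarithmic factor under further conditions. Here the trailing term never arises, but the logarithm is retained. Our description of the proofs in [20] rests on its main text and on the account in [12]; its supplement was not consulted.

Comparing values of the objective on a single neighborhood of the target, and extending the conclusion by convexity, is standard for Lipschitz losses [7,8,18]; see also [2]. The bounds in those works involve the global Lipschitz constant, which here is $\tau$. Contraction with observation-dependent Lipschitz coefficients appears in [3] and [6, Lemma E.1]. The latter requires a uniform bound on the prediction errors over the neighborhood. In matrix sensing with $n\asymp r(d_1+d_2)$ no such bound of order $\sigma_0$ holds, and clipping makes it unnecessary.

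The other ingredients are also known. Lemma 3.2 is the symmetrization and contraction argument of Ledoux and Talagrand [11]. Oymak et al. [16] used Mirsky's inequality to reduce nuclear norm arguments to scalar ones. Lemma A.1 follows Ahlswede and Winter [1]. Proving a lower bound through a better behaved minorant is in the spirit of Mendelson's small-ball method [13]. The contribution of this paper is the clipped minorant above and the short proof that it permits.

Section 2 describes the estimators and the minorant. Section 3 states the guarantees for each of the three problems. The Appendix contains all proofs, none of which uses a result of [20].

**Notation.** Assume $d_1\ge d_2$ and put $d=d_1+d_2$. A matrix $A$ has singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. Its operator, Frobenius, nuclear and entrywise maximum norms are $\|A\|_2$, $\|A\|_{\rm F}$, $\|A\|_*$ and $\|A\|_\infty$. We write $\langle A,B\rangle=\operatorname{tr}(A^{\rm T}B)$ and $s_+=\max(s,0)$. The variables $\xi_1,\dots,\xi_n$ are independent uniform signs, independent of everything else.

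## 2. The adaptive Huber loss and a minorant

### 2.1. Model and methods

The observations are independent, and the designs are identically distributed. For some $0\le q\le1$ and $\rho>0$, the target belongs to

$$\mathcal B_q(\rho)=\Big\{\Theta:\ \sum_{j=1}^{d_2}\sigma_j(\Theta)^q\le\rho\Big\},$$

with the convention $0^0=0$. For $\tau>0$, the Huber score and loss are

$$\psi_\tau(u)=\max\{-\tau,\min(u,\tau)\},\qquad \ell_\tau(u)=\int_0^u\psi_\tau(v)\,dv=\frac{u^2-(|u|-\tau)_+^2}{2}.$$

Given $\lambda>0$ and a closed convex set $\mathcal C$ containing $\Theta^*$, the estimator of [20] is any

$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal C}\big\{\widehat L_\tau(\Theta)+\lambda\|\Theta\|_*\big\}.\tag{2.1}$$

For matrix sensing and completion, $\widehat L_\tau(\Theta)=n^{-1}\sum_i\ell_\tau(y_i-\langle X_i,\Theta\rangle)$. In multitask regression one observes $\boldsymbol x_i\in\mathbb R^{d_1}$ and $\boldsymbol y_i=(\Theta^*)^{\rm T}\boldsymbol x_i+\boldsymbol\epsilon_i\in\mathbb R^{d_2}$, and takes $\widehat L_\tau(\Theta)=n^{-1}\sum_i\ell_\tau(\|\boldsymbol y_i-\Theta^{\rm T}\boldsymbol x_i\|_2)$. In each case the loss is convex. We write

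$$\widehat\Delta=\widehat\Theta-\Theta^*,\qquad D(\Delta)=\widehat L_\tau(\Theta^*+\Delta)-\widehat L_\tau(\Theta^*).$$

### 2.2. Clipping the prediction error

The following lemma contains everything that the sensing and completion proofs use about the noise.

**Lemma 2.1.** *Suppose $\mathbb E(\epsilon_i|X_i)=0$ and $\mathbb E(\epsilon_i^2|X_i)\le a^2$ for some $a>0$. Define*

$$h_i(u)=\int_0^u\psi_\tau\big(\psi_a(v)-\epsilon_i\big)\,dv,\qquad w_i=\min(\tau,|\epsilon_i|+a).$$

*Then, for all $u\in\mathbb R$:*

(i) $\ell_\tau(\epsilon_i-u)-\ell_\tau(\epsilon_i)\ge h_i(u)$;

(ii) *$h_i$ is $w_i$-Lipschitz, $w_i\le\tau$ and $\mathbb E(w_i^2|X_i)\le4a^2$;*

(iii) $\mathbb E\{h_i(u)|X_i\}\ge\ell_a(u)-a^2|u|/(2\tau)$.

## 3. Theoretical guarantees

Theorems 3.3–3.5 carry the same numbers as their counterparts in [20]. The constants in $\tau\asymp\cdots$ are arbitrary. The lower constant in $\lambda\asymp\cdots$ must be sufficiently large, as in [20], and so must the constant in $n\gtrsim\cdots$. Implicit constants depend only on the tuning constants and on the design parameters $\nu_0,c_l$ below.

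### 3.1. Matrix sensing

Take $\mathcal C=\mathbb R^{d_1\times d_2}$ and assume the following.

- (A1) $\Theta^*\in\mathcal B_q(\rho)$.
- (A2) There are $\nu_0\ge1$ and $c_l>0$ such that $\mathbb P(|\langle X_i,A\rangle|\ge\nu_0u)\le2e^{-u}$ and $\mathbb E\langle X_i,A\rangle^2\ge c_l$ whenever $\|A\|_{\rm F}=1$ and $u\ge0$.
- (A3) Almost surely, $\mathbb E(\epsilon_i|X_i)=0$ and $\mathbb E(\epsilon_i^2|X_i)\le\sigma_0^2$, where $\sigma_0>0$.

These are the conditions of [20], without the requirement $\mathbb EX_i=0$.

Two lemmas serve all three problems. The first is deterministic. It asks for a lower bound on $D$ over one bounded set, with a constant additive error, and returns both error bounds.

**Lemma 3.1.** *Let $\Theta^*\in\mathcal B_q(\rho)$ and $\kappa>0$. Put $t=\lambda/\kappa$ and $R=5\min(\rho t^{1-q},d_2t)$. Suppose that*

$$D(\Delta)\ge\kappa\|\Delta\|_{\rm F}^2-\lambda R/2\tag{3.1}$$

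*on the set $\mathcal K=\{\Delta:\Theta^*+\Delta\in\mathcal C,\ \|\Delta\|_*\le R,\ \|\Delta\|_{\rm F}^2\le2tR\}$. Then $\widehat\Delta\in\mathcal K$. In particular,*

$$\|\widehat\Delta\|_{\rm F}^2\le10\rho t^{2-q}\quad\text{and}\quad\|\widehat\Delta\|_*\le5\rho t^{1-q}.$$

The second lemma reduces such a lower bound to the operator norm of one random matrix.

**Lemma 3.2.** *Let $(X_i,h_i,w_i)$, $i\le n$, be any independent triples in which $h_i:\mathbb R\to\mathbb R$ is $w_i$-Lipschitz, $h_i(0)=0$ and $\mathbb E\,w_i\|X_i\|_2<\infty$. Put $W=\sum_i\xi_iw_iX_i$. For any $R,\theta,z>0$, with probability at least $1-e^{-z}$,*

$$\sup_{\|\Delta\|_*\le R}\frac1n\sum_{i=1}^n\big\{\mathbb Eh_i(\langle X_i,\Delta\rangle)-h_i(\langle X_i,\Delta\rangle)\big\}\le\frac{2R}{n\theta}\Big(z+\log\mathbb Ee^{\theta\|W\|_2}\Big).$$

Apply this to the functions of Lemma 2.1 and write $U=\langle X_1,\Delta\rangle$. With probability at least $1-e^{-z}$, every $\Delta$ with $\|\Delta\|_*\le R$ satisfies

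$$D(\Delta)\ \ge\ \mathbb E\ell_a(U)-\frac{a^2}{2\tau}\mathbb E|U|-\frac{2R}{n\theta}\Big(z+\log\mathbb Ee^{\theta\|W\|_2}\Big).\tag{3.2}$$

Bounding the three expectations gives (3.1), and hence the main theorem.

**Theorem 3.3.** *Assume (A1)–(A3) and let $z>0$. Choose $\tau\asymp\sigma_0\sqrt{n/(d+z)}$ and $\lambda\asymp\sigma_0\sqrt{(d+z)/n}$. If $n\gtrsim(\rho/\sigma_0^q)^{2/(2-q)}(d+z)$, then with probability at least $1-e^{-z}$,*

$$\|\widehat\Delta\|_{\rm F}\lesssim\sigma_0^{1-q/2}\sqrt\rho\Big(\frac{d+z}n\Big)^{1/2-q/4}\quad\text{and}\quad\|\widehat\Delta\|_*\lesssim\sigma_0^{1-q}\rho\Big(\frac{d+z}n\Big)^{(1-q)/2}.$$

**Remark 1.** Theorem 3.3 of [20] gives these bounds with probability $1-2e^{-z}$, under the additional conditions $\mathbb EX_i=0$ and $n\gtrsim d+z$. The proof below is explicit. It shows that the conclusion of Lemma 3.1 holds with $t=4\lambda/c_l$, with probability at least $1-e^{-z}$, whenever

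$$\lambda\ge50\nu_0\Big\{\frac{\sigma_0^2}\tau+\frac{\tau(d+z)}n\Big\}\quad\text{and}\quad10\rho t^{2-q}\le\frac{c_l\sigma_0^2}{6\nu_0^4}.\tag{3.3}$$

The numerical constants have not been optimized.

### 3.2. Matrix completion

Take $\mathcal C=\{\Theta:\|\Theta\|_\infty\le\alpha_0\}$ and assume the following.

- (B1) $\Theta^*\in\mathcal B_q(\rho)\cap\mathcal C$.
- (B2) $X_i$ is uniform on the $d_1d_2$ matrices with one entry equal to $1$ and all others equal to $0$.
- (B3) The noise satisfies (A3).

Inequality (3.2) applies again, and only the three expectations change.

**Theorem 3.4.** *Assume (B1)–(B3) and let $z>0$. Put $m=z+\log d$, $\sigma=\max(\sigma_0,\alpha_0)$ and $\bar\rho=\rho(d_1d_2)^{-q/2}$. Choose $\tau\asymp\sigma\sqrt{n/(d_2m)}$ and $\lambda\asymp\sigma\sqrt{m/(d_2n)}$. With probability at least $1-e^{-z}$,*

$$\frac{\|\widehat\Delta\|_{\rm F}^2}{d_1d_2}\lesssim\sigma^{2-q}\bar\rho\Big(\frac{d_1m}n\Big)^{1-q/2}\quad\text{and}\quad\frac{\|\widehat\Delta\|_*}{\sqrt{d_1d_2}}\lesssim\sigma^{1-q}\bar\rho\Big(\frac{d_1m}n\Big)^{(1-q)/2}.$$

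**Remark 2.** This implies Theorem 3.4 of [20]. That theorem assumes $n\gtrsim d_2m$, has $\rho\ge\bar\rho$ in place of $\bar\rho$, and takes the maximum of each bound with a trailing term. For the squared Frobenius error, the trailing term is $\alpha_0^2\sqrt{m/n}$.

### 3.3. Multitask regression

Take $\mathcal C=\mathbb R^{d_1\times d_2}$ and assume the following.

- (C1) $\Theta^*\in\mathcal B_q(\rho)$.
- (C2) There are $\nu_0\ge1$ and $c_l>0$ such that $\mathbb Ee^{\boldsymbol v^{\rm T}\boldsymbol x_i}\le e^{\nu_0^2\|\boldsymbol v\|_2^2/2}$ for all $\boldsymbol v$, and $\mathbb E\boldsymbol x_i\boldsymbol x_i^{\rm T}\succeq c_lI$.
- (C3) Almost surely, $\mathbb E(\boldsymbol\epsilon_i|\boldsymbol x_i)=0$ and $\mathbb E(\boldsymbol\epsilon_i\boldsymbol\epsilon_i^{\rm T}|\boldsymbol x_i)\preceq\sigma_0^2I$.

The residuals are now vectors, so we separate the linear part of the loss and use Lemma 3.2 twice.

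**Theorem 3.5.** *Assume (C1)–(C3), let $z>0$ and put $m=z+\log d$. Choose $\tau\asymp\sigma_0\sqrt{n/m}$ and $\lambda\asymp\sigma_0\sqrt{dm/n}$. If $n\gtrsim dm$, then with probability at least $1-2e^{-z}$,*

$$\|\widehat\Delta\|_{\rm F}\lesssim\sigma_0^{1-q/2}\sqrt\rho\Big(\frac{dm}n\Big)^{1/2-q/4}\quad\text{and}\quad\|\widehat\Delta\|_*\lesssim\sigma_0^{1-q}\rho\Big(\frac{dm}n\Big)^{(1-q)/2}.$$

**Remark 3.** Theorem 3.5 of [20] has probability $1-3e^{-z}$ and requires

$$n\gtrsim\max\{(\rho/\sigma_0^q)^{2/(4-q)},1\}(d+z+\log n)\,m.$$

Remark 4 of that paper notes that this requirement grows as $\sigma_0\to0$ when $q>0$. The requirement in Theorem 3.5 above involves neither $\sigma_0$ nor $\rho$.

## Appendix: Proofs

We repeatedly use the following consequence of $(s-2c)^2\ge0$:

$$(s-c)_+\le\frac{s^2}{4c}\qquad(s\ge0,\ c>0).\tag{A.1}$$

### A.1. Matrix sensing

**Proof of Lemma 2.1.** The left-hand side of (i) equals $\int_0^u\psi_\tau(v-\epsilon_i)\,dv$. Since $\psi_\tau$ is nondecreasing and $\psi_a(v)$ lies between $0$ and $v$, (i) holds for both signs of $u$.

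The integrand defining $h_i$ is at most $w_i$ in absolute value, and $w_i^2\le2\epsilon_i^2+2a^2$. This gives (ii).

Given $X_i$, the variable $Z=\psi_a(v)-\epsilon_i$ has mean $\psi_a(v)$ and second moment at most $2a^2$. By (A.1), $|\psi_\tau(Z)-Z|\le Z^2/(4\tau)$. Hence $\mathbb E\{\psi_\tau(Z)|X_i\}$ is within $a^2/(2\tau)$ of $\psi_a(v)$. Integrating in $v$ gives (iii). ∎

**Proof of Lemma 3.1.** Mirsky's inequality [14] states that $\|A-B\|_*\ge\sum_j|\sigma_j(A)-\sigma_j(B)|$ for matrices of the same size. With $\beta_j=\sigma_j(\Theta^*)$ and $\delta_j=\sigma_j(\Delta)$, it gives

$$\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*\ge\|\Delta\|_*-2\sum_j\min(\beta_j,\delta_j).$$

By (A.1), $\min(\beta_j,\delta_j)\le\min(\beta_j,t)+\delta_j^2/(4t)$. Also $\sum_j\min(\beta_j,t)\le R/5$, because each term is at most $\beta_j^qt^{1-q}$ and at most $t$. Therefore

$$\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*\ge\|\Delta\|_*-\frac{\|\Delta\|_{\rm F}^2}{2t}-\frac{2R}5.\tag{A.2}$$

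Put $N(\Delta)=\|\Delta\|_*+\|\Delta\|_{\rm F}^2/(2t)$. It suffices to show $N(\widehat\Delta)\le R$. Otherwise, some $\Delta$ on the segment from $0$ to $\widehat\Delta$ has $N(\Delta)=R$, and so lies in $\mathcal K$. By convexity, the objective in (2.1) is no larger at $\Theta^*+\Delta$ than at $\Theta^*$. Then (3.1) and (A.2) give

$$0\ge\frac{D(\Delta)}\lambda+\|\Theta^*+\Delta\|_*-\|\Theta^*\|_*\ge N(\Delta)-\frac R2-\frac{2R}5=\frac R{10},$$

a contradiction. ∎

**Proof of Lemma 3.2.** All suprema are over the nuclear norm ball of radius $R$. Write $u_i(\Delta)=\langle X_i,\Delta\rangle$, $f_i=h_i\circ u_i$, $S=\sup\sum_i(\mathbb Ef_i-f_i)$ and $\Phi(s)=e^{\theta s/R}$. Let $f_i'$ be independent copies of the $f_i$. Jensen's inequality, the symmetry of $f_i'-f_i$ and the convexity of $\Phi$ give

$$\mathbb E\Phi(S/2)\le\mathbb E\Phi\Big(\tfrac12\sup\sum_i\xi_i(f_i'-f_i)\Big)\le\mathbb E\Phi\Big(\sup\sum_i\xi_if_i\Big).$$

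We replace $f_i$ by $w_iu_i$, one index at a time. Condition on everything except $\xi_i$, and let $g$ be the sum of the other terms. Put $A_\pm=\sup(g\pm f_i)$ and $B_\pm=\sup(g\pm w_iu_i)$. Then

$$\max(A_+,A_-)=\sup(g+|f_i|)\le\sup(g+w_i|u_i|)=\max(B_+,B_-),$$

$$A_++A_-\le\sup_{\Delta,\Delta'}\big\{g(\Delta)+g(\Delta')+w_i|u_i(\Delta)-u_i(\Delta')|\big\}=B_++B_-.$$

Raise the larger $A$ to the larger $B$ while lowering the smaller $A$ by the same amount, and then raise the latter to the smaller $B$. Since $\Phi$ is convex and increasing, this shows $\Phi(A_+)+\Phi(A_-)\le\Phi(B_+)+\Phi(B_-)$. So the replacement does not decrease the expectation. After $n$ replacements,

$$\mathbb Ee^{\theta S/(2R)}\le\mathbb E\Phi\big(\sup\langle W,\Delta\rangle\big)=\mathbb Ee^{\theta\|W\|_2}.$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 3.3.** Take $\kappa=c_l/4$ in Lemma 3.1. The first condition in (3.3) holds by the choice of $\tau$ and $\lambda$. The second holds by the sample size requirement, because

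$$\rho t^{2-q}/\sigma_0^2\asymp(\rho/\sigma_0^q)\{(d+z)/n\}^{1-q/2}.$$

Use (3.2) with $a=\sigma_0$ and $\theta=1/(4\nu_0\tau)$, and let $\Delta\in\mathcal K$. Integrating the tail bound in (A2) gives

$$\mathbb E|\langle X_i,A\rangle|^k\le2\,k!\,(\nu_0\|A\|_{\rm F})^k,\qquad k\ge1.\tag{A.3}$$

In particular, $\mathbb E|U|\le2\nu_0R$. By (A.1), $\ell_a(u)\ge u^2/2-u^4/(32a^2)$. Hence

$$\mathbb E\ell_a(U)\ge\frac{c_l}2\|\Delta\|_{\rm F}^2-\frac{3\nu_0^4}{2\sigma_0^2}\|\Delta\|_{\rm F}^4\ge\kappa\|\Delta\|_{\rm F}^2,$$

where the last step uses $\|\Delta\|_{\rm F}^2\le10\rho t^{2-q}$ and (3.3).

It remains to bound $\mathbb Ee^{\theta\|W\|_2}$. Lemma 2.1(ii) gives $\mathbb E(w_i^{2k}|X_i)\le4\sigma_0^2\tau^{2k-2}$. For unit vectors $\boldsymbol u,\boldsymbol v$, expand the exponential below. The odd terms vanish, and (A.3) yields

$$\mathbb E\exp(2\theta\xi_iw_i\boldsymbol u^{\rm T}X_i\boldsymbol v)\le1+\frac{8\sigma_0^2}{\tau^2}\sum_{k\ge1}(2\theta\tau\nu_0)^{2k}\le\exp(3\sigma_0^2/\tau^2).$$

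The unit spheres of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ have $1/4$-nets with at most $9^{d_1}$ and $9^{d_2}$ points, and $\|W\|_2\le2\max\boldsymbol u^{\rm T}W\boldsymbol v$ over these nets [19, Sections 4.2 and 4.4]. Summing over the nets gives

$$\log\mathbb Ee^{\theta\|W\|_2}\le3d+3n\sigma_0^2/\tau^2.$$

Substituting the three bounds into (3.2), we obtain, for all $\Delta\in\mathcal K$,

$$D(\Delta)\ge\kappa\|\Delta\|_{\rm F}^2-25\nu_0R\Big\{\frac{\sigma_0^2}\tau+\frac{\tau(d+z)}n\Big\}\ge\kappa\|\Delta\|_{\rm F}^2-\frac{\lambda R}2.$$

Lemma 3.1, with $t\asymp\sigma_0\sqrt{(d+z)/n}$, gives both conclusions. ∎

### A.2. Matrix completion

For the other two theorems, the net is replaced by a standard matrix moment bound [1].

**Lemma A.1.** *Let $M_1,\dots,M_n$ be independent $d_1\times d_2$ random matrices. Suppose that $\mathbb E(e^{\|M_i\|_2}M_iM_i^{\rm T})$ and $\mathbb E(e^{\|M_i\|_2}M_i^{\rm T}M_i)$ have operator norm at most $V$ for every $i$. Then*

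$$\log\mathbb E\exp\Big\|\sum_i\xi_iM_i\Big\|_2\le\log d+nV/2.$$

**Proof.** Let $Y_i=\begin{pmatrix}0&M_i\\M_i^{\rm T}&0\end{pmatrix}$. Then $Y_i^2=\operatorname{diag}(M_iM_i^{\rm T},M_i^{\rm T}M_i)$, and $\|\sum_i\xi_iM_i\|_2$ is the largest eigenvalue of $\sum_i\xi_iY_i$. Since $\cosh s\le1+s^2e^{|s|}/2$,

$$\mathbb Ee^{\xi_iY_i}=\mathbb E\cosh Y_i\preceq(1+V/2)I.$$

The Golden–Thompson inequality [4, Section IX.3] states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Applying it $n$ times and using independence gives $\mathbb E\operatorname{tr}\exp(\sum_i\xi_iY_i)\le d(1+V/2)^n$. ∎

**Proof of Theorem 3.4.** Take $\kappa=1/(2d_1d_2)$ in Lemma 3.1, and use (3.2) with $a=2\sigma$ and $\theta=1/\tau$. For $\Delta\in\mathcal K$ we have $|U|\le2\alpha_0\le a$. Hence

$$\mathbb E\ell_a(U)=\kappa\|\Delta\|_{\rm F}^2\quad\text{and}\quad\mathbb E|U|\le\|\Delta\|_{\rm F}/\sqrt{d_1d_2}\le R/d_2.$$

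The matrices $M_i=w_iX_i/\tau$ have norm at most $1$. Since $\mathbb EX_iX_i^{\rm T}=I/d_1$ and $\mathbb EX_i^{\rm T}X_i=I/d_2$, Lemma 2.1(ii) shows that Lemma A.1 applies with $V=12a^2/(\tau^2d_2)$. Thus (3.2) gives

$$D(\Delta)\ge\kappa\|\Delta\|_{\rm F}^2-R\Big(\frac{13a^2}{\tau d_2}+\frac{2\tau m}n\Big).$$

The bracket is of order $\sigma\sqrt{m/(d_2n)}$, so it is at most $\lambda/2$. Apply Lemma 3.1 with $t=2d_1d_2\lambda\asymp\sqrt{d_1d_2}\cdot\sigma\sqrt{d_1m/n}$. ∎

### A.3. Multitask regression

**Proof of Theorem 3.5.** Let $\boldsymbol p_i$ be the projection of $\boldsymbol\epsilon_i$ onto the centered Euclidean ball of radius $\tau$, and put $b_i=\mathbf 1\{\|\boldsymbol\epsilon_i\|_2\le\tau/2\}$. We have

$$\ell_\tau(\|\boldsymbol y\|_2)=\max_{\|\boldsymbol p\|_2\le\tau}\big(\boldsymbol p^{\rm T}\boldsymbol y-\|\boldsymbol p\|_2^2/2\big),$$

and $\boldsymbol p_i$ attains the maximum for $\boldsymbol y=\boldsymbol\epsilon_i$. For $\boldsymbol y=\boldsymbol\epsilon_i-\boldsymbol u$, insert $\boldsymbol p=\boldsymbol p_i-b_i\boldsymbol v$ and maximize over $\|\boldsymbol v\|_2\le\tau/2$. Since $\boldsymbol p_i=\boldsymbol\epsilon_i$ when $b_i=1$, this gives

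$$\ell_\tau(\|\boldsymbol\epsilon_i-\boldsymbol u\|_2)-\ell_\tau(\|\boldsymbol\epsilon_i\|_2)\ge-\boldsymbol p_i^{\rm T}\boldsymbol u+\ell_{\tau/2}(b_i\|\boldsymbol u\|_2).$$

Put $G=n^{-1}\sum_i\boldsymbol x_i\boldsymbol p_i^{\rm T}$. Averaging and applying Jensen's inequality, we get

$$D(\Delta)\ge-\|G\|_2\|\Delta\|_*+\ell_{\tau/2}\Big(\frac1n\sum_ib_i\|\Delta^{\rm T}\boldsymbol x_i\|_2\Big).\tag{A.4}$$

*Design moments.* Let $\zeta_i=\|\boldsymbol x_i\|_2/(\nu_0\sqrt d)$. Integrating (C2) against a Gaussian density gives $\mathbb E\exp\{(\boldsymbol v^{\rm T}\boldsymbol x_i)^2/(4\nu_0^2)\}\le\sqrt2$ for unit $\boldsymbol v$. Jensen's inequality over the coordinates then gives $\mathbb Ee^{\zeta_i^2/4}\le\sqrt2$. Hence $\mathbb E(\boldsymbol v^{\rm T}\boldsymbol x_i)^4\lesssim1$ and $\mathbb Ee^{2\zeta_i}\lesssim1$. By the Cauchy–Schwarz inequality, and then by taking a trace,

$$\|\mathbb Ee^{\zeta_i}\boldsymbol x_i\boldsymbol x_i^{\rm T}\|_2\lesssim1,\qquad\mathbb Ee^{\zeta_i}\|\boldsymbol x_i\|_2^2\lesssim d.\tag{A.5}$$

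*The first term of (A.4).* Apply Lemma 3.2 with $X_i=\boldsymbol x_i\boldsymbol p_i^{\rm T}$, $h_i(u)=-u$, $w_i=1$, radius $1$ and $\theta=1/(\nu_0\tau\sqrt d)$. Here $\|\theta X_i\|_2\le\zeta_i$ and $\boldsymbol p_i\boldsymbol p_i^{\rm T}\preceq\boldsymbol\epsilon_i\boldsymbol\epsilon_i^{\rm T}$. By (C3) and (A.5), Lemma A.1 applies to $\theta X_i$ with $V\lesssim\theta^2\sigma_0^2d\asymp m/n$. So, with probability at least $1-e^{-z}$,

$$\|G-\mathbb EG\|_2\lesssim m/(n\theta)\asymp\sigma_0\sqrt{dm/n}.$$

By (A.1), $|\boldsymbol v^{\rm T}(\boldsymbol p_i-\boldsymbol\epsilon_i)|\le|\boldsymbol v^{\rm T}\boldsymbol\epsilon_i|\,\|\boldsymbol\epsilon_i\|_2/(4\tau)$. For unit $\boldsymbol v$, the conditional mean of the right-hand side is at most $\sigma_0^2\sqrt{d_2}/(4\tau)$. Since $\mathbb E\boldsymbol x_i\boldsymbol\epsilon_i^{\rm T}=0$, it follows that $\|\mathbb EG\|_2\lesssim\sigma_0^2\sqrt d/\tau\asymp\sigma_0\sqrt{dm/n}$. Thus $\|G\|_2\le\lambda/2$ on this event.

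*The second term of (A.4).* Since $n\gtrsim dm$, Markov's inequality gives $\mathbb P(b_i=0|\boldsymbol x_i)\le4\sigma_0^2d_2/\tau^2\le1/2$. By the Cauchy–Schwarz inequality, for unit $\boldsymbol v$,

$$\mathbb E\,b_i|\boldsymbol v^{\rm T}\boldsymbol x_i|\ge\frac{\{\mathbb E(\boldsymbol v^{\rm T}\boldsymbol x_i)^2\}^2}{2\,\mathbb E|\boldsymbol v^{\rm T}\boldsymbol x_i|^3}\ge2\mu,$$

where $\mu>0$ depends only on $\nu_0$ and $c_l$.

Apply Lemma 3.2 to the $d_1\times1$ matrices $\boldsymbol x_i$, with $h_i(u)=b_i|u|$, $w_i=1$, radius $1$ and $\theta=\sqrt{m/n}/(\nu_0\sqrt d)$. Again $\|\theta\boldsymbol x_i\|_2\le\zeta_i$, and Lemma A.1 applies with $V\lesssim m/n$. The resulting deviation is at most a constant times $\sqrt{dm/n}$, hence at most $\mu$. By homogeneity, with probability at least $1-e^{-z}$,

$$\frac1n\sum_ib_i|\boldsymbol v^{\rm T}\boldsymbol x_i|\ge\mu\|\boldsymbol v\|_2\quad\text{for all }\boldsymbol v\in\mathbb R^{d_1}.$$

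If $\Delta$ has columns $\boldsymbol v_1,\dots,\boldsymbol v_{d_2}$, the triangle inequality in $\mathbb R^{d_2}$ now gives

$$\frac1n\sum_ib_i\|\Delta^{\rm T}\boldsymbol x_i\|_2\ge\Big\{\sum_k\Big(\frac1n\sum_ib_i|\boldsymbol v_k^{\rm T}\boldsymbol x_i|\Big)^2\Big\}^{1/2}\ge\mu\|\Delta\|_{\rm F}.$$

*Conclusion.* Take $\kappa=\mu^2/2$ in Lemma 3.1. For $\Delta\in\mathcal K$,

$$\|\Delta\|_{\rm F}^2\le10d_2t^2\lesssim\tau^2(dm/n)^2,$$

so $\mu\|\Delta\|_{\rm F}\le\tau/2$ when $n\gtrsim dm$. On the two events above, (A.4) therefore implies (3.1). Lemma 3.1, with $t\asymp\sigma_0\sqrt{dm/n}$, completes the proof. ∎
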